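# Oracle complexity of jointly convex chance constraints and spherical-radial decomposition

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 90C25, 90C60.

*Key words and phrases.* Chance constraints, spherical-radial decomposition, stochastic subgradient method, oracle complexity.

**Abstract**

We study how many evaluations of a random constraint are needed to solve a chance-constrained problem globally, and how many are saved by the spherical-radial decomposition. The data are assumed to be jointly convex in the decision and the random vector, Lipschitz in the decision, and to satisfy a Slater condition. Let the random vector be Gaussian of dimension $d$, and let its mean satisfy the constraint with margin $s$ at a solution and at the Slater point. We show that a stochastic subgradient method finds a feasible $\varepsilon$-optimal point from
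$$O\big(\varepsilon^{-2}\min\{\sqrt d/s,\ 1/\varepsilon\}\big)$$
evaluations along rays. We also show that no randomized algorithm does better in the worst case, even if it chooses its rays adaptively. The lower bound requires $d\ge8$, small $\varepsilon$, a small Slater constant, at least of order $\varepsilon^{-2}\log(1/\varepsilon)$ decision variables, and either $s\ge\varepsilon^{1/8}$ or $d\ge400\log^2(1/\varepsilon)$. On the same instances, methods that evaluate the constraint only at independent samples need of order $\varepsilon^{-3}$ evaluations. The results extend to elliptical distributions with continuous log-concave density and to Student distributions with at least three degrees of freedom, with $\sqrt d$ replaced by a measure of radial concentration.

## 1 Introduction

The subject of this paper is the chance-constrained problem
$$
\begin{aligned}\min_{x\in\mathcal X}\quad& g_0(x),\\ \text{s.t.}\quad&\varphi(x):=\mathbb P\big(g(x,\zeta)\le0\big)\ge p,\end{aligned}\tag{P}
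$$
where $\mathcal X\subseteq\mathbb R^n$, $p\in(0,1)$, and $\zeta$ is a random vector in $\mathbb R^d$ with a known elliptical distribution. The function $g$ may be the maximum of arbitrarily many functions, so joint chance constraints are included. We work in the classical convex setting of Prékopa [18], in which $g_0$ is convex and $g$ is jointly convex. When an evaluation of $g$ involves a simulation, the number of evaluations dominates the cost of solving (P).

A sample of the indicator function behind $\varphi$ carries no gradient information. One remedy is to smooth the indicator, as in the stochastic approximation schemes of [1, 5, 12, 16]. Another is the *Spherical-Radial Decomposition* (SRD), which integrates exactly along rays from the mean and yields gradient formulae without smoothing [10, 19]. Bernhard et al. [4] recently fed single SRD rays into the *Continuous Stochastic Gradient* (CSG) method [9], which stores and recombines old samples. Their analysis is asymptotic. On the basis of experiments, they recommend the combination when evaluations are expensive and the stochastic dimension is small enough.

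This raises three questions. How many evaluations are saved by replacing smoothing with SRD? How small does the stochastic dimension have to be? Could a better use of the evaluations, by reusing them or by placing them adaptively, save more?

Existing complexity results do not answer these questions. Convex problems with expectation constraints can be solved from $O(\varepsilon^{-2})$ stochastic subgradients [13], but the constant involves a variance bound, and the variance is precisely what is at issue here. Optimal rates for a corrected version of CSG are proved in [8] for strongly convex problems with jointly Lipschitz gradient samples. The SRD gradient samples of joint chance constraints are in general discontinuous [4]. Global rates for special chance constraints with a positively homogeneous structure are given in [2, 3, 22]. Finally, [20] quantifies how the variance reduction of SRD for the *value* of $\varphi$ fades when redundant dimensions are added. We are not aware of an earlier lower bound for adaptive algorithms in this setting beyond the order $\varepsilon^{-2}$ inherited from deterministic convex optimization [15].

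We answer the three questions in the worst-case sense. The distribution enters through one number $\Gamma$, the maximum of the density of $\log\|\zeta\|$ after standardization. In the Gaussian case, $\Gamma$ is of order $\sqrt d$. Let $s$ be the margin by which the mean satisfies the constraint. For normalized Lipschitz data with a Slater point, the optimal number of ray evaluations is of order
$$
\frac1{\varepsilon^2}\min\Big\{\frac\Gamma s,\frac1\varepsilon\Big\}.
$$
The upper bound holds for all $d$, $s$ and $n$. The lower bound holds for $d\ge8$, small $\varepsilon$, a small Slater constant and large $n$, whenever $s\ge\varepsilon^{1/8}$ or $\Gamma\ge10\log(1/\varepsilon)$. The precise statement is Theorem 2.1.

In this range, uniformly random SRD rays are optimal if $\Gamma\le s/\varepsilon$. They then save a factor of order $s/(\Gamma\varepsilon)$ over every method that evaluates $g$ only at independent samples. If $\Gamma\ge s/\varepsilon$, smoothing is optimal. For Gaussian vectors, the transition occurs at $d\approx(s/\varepsilon)^2$. Neither adaptivity nor reuse of evaluations improves these orders.

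Several ingredients come from earlier work. The SRD gradient sample is that of [10, 19]. Convexity of $1/\varphi$ was used for stochastic approximation in [3], and switching between objective and constraint steps goes back to Polyak [17]; see also [13]. Our hard instances cut a ball by many random half-spaces, as in Nazarov's construction [14], which was used for query lower bounds in [7]. Hiding nearly orthogonal directions in the decision space is a standard device [15, 21].

Section 2 states the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the model problems and the convex case of the gas network problem from [4].

## 2 Basic components

### 2.1 Spherical-radial decomposition

An affine change of the random vector can be absorbed into $g$. We may therefore take $\zeta$ to be spherically symmetric.

**Assumption 1.** *(Distribution of $\zeta$) The vector $\zeta$ has a continuous density $z\mapsto\psi(\|z\|)$ with the following properties.*

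1. *The function $z\mapsto\psi(\|z\|)^{-1/(d+3)}\in(0,\infty]$ is convex.*
2. *The function $u\mapsto\log\psi(e^u)\in[-\infty,\infty)$ is concave.*

This holds for every continuous, spherically symmetric, log-concave density. It also holds for the Student density $\psi(r)\propto(1+r^2/\nu)^{-(d+\nu)/2}$ with $\nu\ge3$. Assumption 1 is in force throughout.

Write $\zeta=Rv$, where $v$ is uniform on $\mathbb S^{d-1}$ and independent of $R=\|\zeta\|$. Let $F_R$ and $f_R(r)\propto r^{d-1}\psi(r)$ be the distribution function and the density of $R$. We define the *radial concentration*
$$
\Gamma:=\max_{r>0}\,rf_R(r),
$$
which is the maximum of the density of $\log R$. It does not change when $\zeta$ is rescaled. Stirling's formula gives $e^{-1/(6d)}\sqrt{d/\pi}\le\Gamma\le\sqrt{d/\pi}$ for the Gaussian distribution and $\Gamma\asymp\sqrt{\min\{d,\nu\}}$ for the Student distribution. For the log-concave density with $\psi(r)\propto\exp(-r^d)$, one has $\Gamma=d/e$.

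We use the following case of Borell's theorem [6]. Let a probability measure $\mu$ on $\mathbb R^k$ have a density $f$ such that $f^{-1/(k+1)}$ is convex. If $\alpha\in(0,1)$ and $A_0,A_1,A$ are closed sets with $(1-\alpha)A_0+\alpha A_1\subseteq A$, then
$$
\frac1{\mu(A)}\le\frac{1-\alpha}{\mu(A_0)}+\frac\alpha{\mu(A_1)},\tag{1}
$$
where $1/0=\infty$. This applies to $\zeta$, because a power $\ge1$ of a positive convex function is convex.

**Lemma 2.1.** *We have $\frac1{10}\le\Gamma\le d$ and $rf_R(r)\ge\Gamma F_R(r)(1-F_R(r))$ for all $r>0$.*

*Proof.* By part 1 of Assumption 1, $\psi$ is nonincreasing. Hence $F_R(r)\ge rf_R(r)/d$, which gives $\Gamma\le d$.

Choose $r$ with $F_R(r)=2/3$. Apply (1) with $\alpha=1/2$ to $A_0=\{\|z\|\le r\}$, $A_1=\{\|z\|\ge3r\}$ and $A=\{\|z\|\ge r\}$. This yields $\mathbb P(R\ge3r)\le2/9$. Therefore $\Gamma\log3\ge\mathbb P(r<R<3r)\ge1/9$, and $\Gamma\ge1/10$.

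The density $\tilde f$ of $\log R$ is log-concave by part 2. Hence its distribution function $\tilde F$ and $1-\tilde F$ are log-concave [18]. Thus $\tilde f/\tilde F$ is nonincreasing and $\tilde f/(1-\tilde F)$ is nondecreasing. Both ratios are at least $\Gamma$ at a mode. Consequently, $\tilde f\ge\Gamma\tilde F$ to the left of the mode and $\tilde f\ge\Gamma(1-\tilde F)$ to the right. ∎

### 2.2 The problem class

The class depends on a Slater constant $\omega\in(0,1-p]$ and a margin $s\in[0,1]$.

**Assumption 2.** *(Problem data)*

1. *$\mathcal X$ is a closed convex subset of the Euclidean unit ball of $\mathbb R^n$. The functions $g_0:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^d\to\mathbb R$ are convex. The functions $g_0$ and $g(\cdot,z)$, $z\in\mathbb R^d$, are 1-Lipschitz.*
2. *There is $\hat x\in\mathcal X$ with $\mathbb P(g(\hat x,\zeta)\le-\omega)\ge p+\omega$.*
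3. *If $s>0$, then $g(\hat x,0)\le-s$, and $g(x^*,0)\le-s$ for some solution $x^*$ of* (P).

Solutions exist because $\varphi$ is upper semicontinuous. Part 3 quantifies the usual SRD hypothesis $g(x,0)<0$, but only at two points, and it is void for $s=0$. We do not assume that $g$ or $\varphi$ is differentiable, or that $\varphi$ is positive on all of $\mathcal X$.

Let $S$ be independent of $\zeta$, with the triangular density $\eta(u)=4\max\{0,\min\{u,1-u\}\}$. For $\sigma\ge0$, put
$$
H_\sigma(x,t):=\mathbb P\big(g(x,\zeta)-\sigma S\le t\big).
$$
Then $\varphi(x)=H_0(x,0)$ and
$$
H_0(x,t)\le H_\sigma(x,t)\le H_0(x,t+\sigma).\tag{2}
$$

**Lemma 2.2.** *If $g$ is convex, then $1/H_\sigma$ is convex on $\mathbb R^n\times\mathbb R$.*

*Proof.* Put $V(z)=\psi(\|z\|)^{-1/(d+3)}$ and $\beta=1/(d+2)$. The density of $(\zeta,S)$, raised to the power $-\beta$, is $V(z)^{1+\beta}\eta(u)^{-\beta}$. The map $(a,b)\mapsto b(a/b)^{1+\beta}$ on $(0,\infty)^2$ is convex, increasing in $a$ and decreasing in $b$. Since $V$ is convex and $\eta$ is concave on $(0,1)$, inequality (1) holds for $(\zeta,S)$. Apply it to the sets $\{(z,u):g(x,z)-\sigma u\le t\}$. ∎

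### 2.3 Oracles and main result

An algorithm knows $\mathcal X,p,\omega,s,\varepsilon$ and the distribution of $\zeta$, and it may randomize. It learns about $g_0$ and $g$ through queries of one of three types.

- A *point query* at a freely chosen $(x,z)\in\mathcal X\times\mathbb R^d$ returns $g_0(x)$, $g(x,z)$, a subgradient of $g_0$ at $x$, and a subgradient of $g$ at $(x,z)$.
- A *ray query* at a freely chosen $(x,v)\in\mathcal X\times\mathbb S^{d-1}$ returns the answers to all point queries $(x,rv)$, $r\ge0$.
- For *sample queries*, independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$ are given. The $k$-th query is a point query with free $x$ and $z\in\{\zeta_1,\dots,\zeta_k\}$.

Our upper bounds hold for every Borel selection of subgradients. Our lower bounds hold even if the full subdifferentials are returned, and we use this convention in the definition below. CSG with SRD [4] makes ray queries, whereas CSG with smoothing [5] makes sample queries.

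An *$\varepsilon$-solution* is a point $x\in\mathcal X$ with $\varphi(x)\ge p$ and $g_0(x)\le g_0(x^*)+\varepsilon$. Let $N_{\rm ray}$ be the least $T$ such that some algorithm with at most $T$ ray queries returns an $\varepsilon$-solution with probability at least $2/3$, for every $n$ and all data satisfying Assumption 2. Define $N_{\rm point}$ and $N_{\rm sample}$ in the same way. Clearly,
$$
N_{\rm ray}\le N_{\rm point}\le N_{\rm sample}.
$$

**Theorem 2.1.** *(Oracle complexity) Let Assumption 1 hold, let $s\in[0,1]$ and $\varepsilon\in(0,1]$, and put*
$$
B:=\min\{\Gamma/s,\ 1/\varepsilon\}.
$$

*(a) There is a constant $C$, depending only on $p$ and $\omega$, such that*
$$
N_{\rm ray}\le\frac{CB}{\varepsilon^2},\qquad N_{\rm point}\le\frac{CB}{\varepsilon^2}\log\Big(2+\frac s{\Gamma\varepsilon}\Big),\qquad N_{\rm sample}\le\frac C{\varepsilon^3}.
$$

*(b) There are constants $c,\varepsilon_0,\omega_0>0$, depending only on $p$, with the following property. If $d\ge8$, $\varepsilon\le\varepsilon_0$, $\omega\le\omega_0$, and*
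$$
s\ge\varepsilon^{1/8}\qquad\text{or}\qquad\Gamma\ge10\log(1/\varepsilon),\tag{3}
$$
*then*
$$
N_{\rm ray}\ge\frac{cB}{\varepsilon^2},\qquad N_{\rm sample}\ge\frac c{\varepsilon^3}.
$$
*These bounds hold in every fixed decision dimension $n\ge1+3\varepsilon^{-2}\log(1/\varepsilon)$.*

For a Gaussian vector, the second condition in (3) holds if $d\ge400\log^2(1/\varepsilon)$. The class grows as $s$ decreases, so the case $s=1$ shows that the lower bound on $N_{\rm sample}$ holds without (3).

## 3 A stochastic subgradient method along rays

The usual analysis of the stochastic subgradient method is insufficient for two reasons. First, an SRD gradient sample can be of size $\Gamma/s$, which would lead to $(\Gamma/s)^2\varepsilon^{-2}$ iterations. We compare the iterates with a point that satisfies a slightly tighter constraint. This creates an additional drift, proportional to the size of the sample, which absorbs one factor $\Gamma/s$. Second, the gradient of $\varphi$ may vanish where $\varphi$ is small. We deal with this by occasionally raising the level at which the constraint is evaluated.

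Fix a target value $\gamma\in\mathbb R$ and a tolerance $\tau\in(0,\frac12]$ with $q:=p+2\tau\le1$. We call $x^\circ\in\mathcal X$ a *reference point* if
$$
g_0(x^\circ)\le\gamma,\qquad H_0(x^\circ,-2\tau)\ge q,\qquad\text{and, if }s>0,\quad g(x^\circ,0)\le-s.\tag{4}
$$

### 3.1 Gradient samples

Given $x\in\mathcal X$ and a level $t\ge-\tau$, each of the following estimators produces a weight $w\ge0$ and a vector $\xi$ with $\|\xi\|\le1$. We write $\eta_\tau(u)=\eta(u/\tau)/\tau$.

**(E1) SRD.** Set $\sigma=0$ and $W=16\Gamma/s$. Draw $v$ uniformly and let $\rho=\sup\{r\ge0:g(x,rv)\le t\}$. If $\rho=\infty$, set $w=0$ and $\xi=0$. Otherwise take $(\xi,\xi')\in\partial g(x,\rho v)$ and set $w=f_R(\rho)/\langle\xi',v\rangle$.

**(E2) Smoothing.** Set $\sigma=\tau$ and $W=2/\tau$. Draw $\zeta$, take $(\xi,\xi')\in\partial g(x,\zeta)$, and set $w=\eta_\tau(g(x,\zeta)-t)$.

**(E3) Radial grid.** Set $\sigma=\tau$, $W=16\Gamma/s$ and $L=\lfloor s/(4\Gamma\tau)\rfloor$. Draw $v$ and $U\in(0,1)$ uniformly and independently, and put $r_i=F_R^{-1}((i-U)/L)$ for $i=1,\dots,L$. Let $i$ be the first index with $g(x,r_iv)>t$. Take $(\xi,\xi')\in\partial g(x,r_iv)$ and set $w=\eta_\tau(g(x,r_iv)-t)/L$. If there is no such index, set $w=0$ and $\xi=0$.

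Estimators (E1) and (E3) are used only if
$$
\tau\le\frac s{40\Gamma}\qquad\text{and}\qquad g(x,0)\le-\frac s2.\tag{5}
$$
By Lemma 2.1, these conditions imply $\tau\le s/4$ and hence
$$
t-g(x,0)\ge s/4.\tag{6}
$$
In particular, $\{r\ge0:g(x,rv)\le t\}$ is an interval containing $0$. The index in (E3) can therefore be found by bisection with $\lceil\log_2(L+1)\rceil$ point queries. In all three cases $W\ge1$, and we abbreviate $H=H_\sigma$.

**Lemma 3.1.** *(Drift inequality) For each estimator, $0\le w\le W$, and $H(x,\cdot)$ is continuous on $[-\tau,\infty)$. Moreover, every reference point satisfies*
$$
\mathbb E\big[w(\langle\xi,x-x^\circ\rangle-\tau)\big]\ge h(H(x,t)),\qquad\text{where }h(u):=u-u^2/q.\tag{7}
$$

*Proof.* Put $u=H(x,t)$ and $(x_\alpha,t_\alpha)=(1-\alpha)(x,t)+\alpha(x^\circ,-2\tau)$. By (2), (4) and Lemma 2.2,
$$
H(x_\alpha,t_\alpha)\ge\frac{uq}{(1-\alpha)q+\alpha u}=u+\alpha h(u)+O(\alpha^2)\qquad(\alpha\downarrow0).
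$$
This also holds, trivially, for $u=0$. Define the bounded random variable
$$
D:=\langle\xi,x-x^\circ\rangle-(t+2\tau)\le\langle\xi,x-x^\circ\rangle-\tau.
$$
Inequality (7) follows once we show that
$$
H(x_\alpha,t_\alpha)\le u+\alpha\,\mathbb E[wD]+o(\alpha).\tag{8}
$$

*Estimator (E1).* By (6), $\rho>0$. If $\rho<\infty$, then $g(x,\rho v)=t$, and the subgradient inequality gives
$$
g(x_\alpha,rv)-t_\alpha\ge(r-\rho)\langle\xi',v\rangle-\alpha D\qquad(r\ge0).
$$
For $\alpha=r=0$, this and (6) yield $\rho\langle\xi',v\rangle\ge s/4$. Hence $0\le w\le4\Gamma/s$. Also, $\tilde D:=D/(\rho\langle\xi',v\rangle)$ is bounded; we set $\tilde D=0$ if $\rho=\infty$.

The same inequality shows that $g(x_\alpha,rv)\le t_\alpha$ implies $r\le\rho(1+\alpha\tilde D)$. Thus, for small $\alpha\ge0$,
$$
H(x_\alpha,t_\alpha)\le\mathbb E\,F_R\big(\rho(1+\alpha\tilde D)\big),
$$
with equality at $\alpha=0$. The integrand differs from $F_R(\rho)$ by at most $\Gamma|\log(1+\alpha\tilde D)|$. Dominated convergence gives (8).

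On each ray, $g(x,\cdot)$ takes every value greater than $g(x,0)$ at most once. Hence $g(x,\zeta)$ has no atom in $[-\tau,\infty)$, which proves continuity.

*Estimator (E2).* The bound on $w$ and the continuity are clear. The subgradient inequality gives $g(x_\alpha,\zeta)-t_\alpha\ge g(x,\zeta)-t-\alpha D$. Therefore
$$
H(x_\alpha,t_\alpha)\le\mathbb E\int_{g(x,\zeta)-t-\alpha D}^\infty\eta_\tau(a)\,da,
$$
with equality at $\alpha=0$. Since $\eta_\tau$ is bounded and continuous, (8) follows.

*Estimator (E3).* By (5), $L\ge s/(8\Gamma\tau)$, so $w\le2/(\tau L)\le W$. The definition of $\Gamma$ gives
$$
r_{j+1}/r_j\ge e^{1/(\Gamma L)}\ge1+4\tau/s.
$$
If $g(x,r_jv)>t$, convexity and (6) now imply $g(x,r_{j+1}v)>t+\tau$. Hence only the selected index can have $\eta_\tau(g(x,r_jv)-t)\ne0$. For a uniformly random index $j$, the vector $r_jv$ has the distribution of $\zeta$. Thus $\mathbb Ew$ and $\mathbb E[w\xi]$ are the same as for (E2), and so is $H$. ∎

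### 3.2 Reaching a prescribed objective value

Set
$$
M=\lceil4/p\rceil,\qquad\chi=\frac1{2M+2},\qquad T=\Big\lceil\frac{100\,W}{p^2\chi^2\tau^2}\Big\rceil.
$$
A *test value* at $x$ is a fresh independent copy of $g(x,\zeta)-\sigma S$. It costs one query. Let $\Pi$ be the projection onto $\mathcal X$.

**Algorithm 1.** Choose one of the estimators and any $x_1\in\mathcal X$. For $k=1,\dots,T$:

1. Suppose that $g_0(x_k)>\gamma+\tau$, or that (E1) or (E3) is used and $g(x_k,0)>-s/2$. Take a subgradient $\xi_k$ at $x_k$ of a function, $g_0$ or $g(\cdot,0)$, that violates its bound. Set $x_{k+1}=\Pi(x_k-\tau\xi_k)$.
2. Otherwise, call $k$ *regular* and proceed as follows.
   - With probability $1-\tau$, set $t_k=-\tau$. With probability $\tau$, draw $M$ test values at $x_k$ and let $t_k$ be the larger of $-\tau$ and their minimum.
   - Draw $(w_k,\xi_k)$ at $(x_k,t_k)$ and set $x_{k+1}=\Pi\big(x_k-\frac\tau Ww_k\xi_k\big)$.
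   - Draw two more test values at $x_k$, and *mark* $k$ if both are at most $-\tau$.

Return the mean $\bar x$ of the marked iterates $x_k$, if there are any.

**Proposition 3.1.** *Every returned point satisfies $g_0(\bar x)\le\gamma+\tau$. If a reference point exists, then with probability at least $1/2$ a point is returned and satisfies $\varphi(\bar x)\ge p+\tau$.*

*Proof.* The first claim follows from convexity of $g_0$. For the second, let $\mathbb E_k$ denote expectation given everything before iteration $k$, and put $u_k=H(x_k,-\tau)$. Define
$$
Y_k:=\frac1q-\frac{1-\tau}{u_k}\quad\text{if $k$ is marked},\qquad Y_k:=0\quad\text{otherwise}.
$$
Suppose that $\sum_kY_k>0$. Then some index is marked, and the mean of $1/u_k$ over the marked indices is less than $1/(q(1-\tau))$. By (2) and Lemma 2.2,
$$
\varphi(\bar x)\ge H(\bar x,-\tau)\ge q(1-\tau)\ge p+\tau.
$$
It therefore suffices to show that $\sum_kY_k>0$ with probability at least $1/2$.

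A regular index is marked with probability $u_k^2$. For such $k$,
$$
\bar Y_k:=\mathbb E_kY_k=u_k^2/q-(1-\tau)u_k=-h(u_k)+\tau u_k,\qquad\mathbb E_kY_k^2\le p^{-2}.
$$
For the other indices, $Y_k=\bar Y_k=0$. By Chebyshev's inequality, with probability at least $3/4$,
$$
\sum_kY_k\ge\sum_k\bar Y_k-2\sqrt T/p.\tag{9}
$$

Next, let $k$ be regular. Conditionally on the $M$ test values being drawn, continuity of $H(x_k,\cdot)$ shows that $H(x_k,t_k)>a$ has probability $(1-a)^M$ for $a\in[u_k,1)$. Hence
$$
\mathbb E_kh(H(x_k,t_k))=h(u_k)+\tau\int_{u_k}^1\Big(1-\frac{2a}q\Big)(1-a)^M\,da.
$$
The integrand is at most $1$, and its integral over $[0,1]$ is $\frac1{M+1}\big(1-\frac2{q(M+2)}\big)\ge\chi$. The right-hand side is therefore at least $h(u_k)+\tau(\chi-u_k)=\tau\chi-\bar Y_k$. Put $Z_k:=w_k(\langle\xi_k,x_k-x^\circ\rangle-\tau/2)$. Lemma 3.1 gives
$$
\mathbb E_kZ_k\ge\tau\chi-\bar Y_k+\frac\tau2\,\mathbb E_kw_k.\tag{10}
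$$
For an index that is not regular, put $Z_k:=\tau\chi$.

In both cases,
$$
\|x_{k+1}-x^\circ\|^2\le\|x_k-x^\circ\|^2-\frac{2\tau}WZ_k.
$$
For regular $k$, this follows from $w_k^2\le Ww_k$. Otherwise, (4) gives $\langle\xi_k,x_k-x^\circ\rangle\ge\tau$, so the squared distance decreases by at least $\tau^2\ge2\tau^2\chi/W$. Summation yields
$$
\sum_kZ_k\le2W/\tau.\tag{11}
$$

For regular $k$, we have $|Z_k|\le3w_k$ and thus $Z_k^2\le9Ww_k$. Let $\lambda=\tau/(18W)$. From (10) and $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain
$$
\mathbb E_ke^{-\lambda Z_k}\le\exp\big(-\lambda\mathbb E_kZ_k+9\lambda^2W\,\mathbb E_kw_k\big)\le e^{-\lambda(\tau\chi-\bar Y_k)}.
$$
For the other indices, the two outer terms are equal. Hence $\exp\big(\lambda\sum_k(\tau\chi-\bar Y_k-Z_k)\big)$ has expectation at most $1$. By Markov's inequality and (11), with probability at least $3/4$,
$$
\sum_k\bar Y_k\ge\tau\chi T-(2+18\log4)\frac W\tau\ge\tau\chi T-\frac{27W}\tau.\tag{12}
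$$
The choice of $T$ ensures $27W/\tau\le0.27\,\tau\chi T$ and $2\sqrt T/p\le0.2\,\tau\chi T$. Thus (9) and (12) together imply $\sum_kY_k>0$. ∎

### 3.3 Proof of Theorem 2.1(a)

We search for the optimal value $g^*=g_0(x^*)$ with geometrically decreasing tolerances. Put $\Delta_j=16(3/4)^j$, and let $J$ be the first index with $\Delta_J\le\varepsilon$. Start from $l_0=g_0(x_1)-2$ for any $x_1\in\mathcal X$, so that $l_0\le g^*\le l_0+\Delta_0/4$. In round $j=0,\dots,J-1$, set
$$
\gamma_j=l_j+\Delta_j/2,\qquad\tau_j=p\omega\Delta_j/32,\qquad m_j=J-j+3.
$$
Run Algorithm 1 independently $m_j$ times with $(\gamma_j,\tau_j)$. Estimate $\varphi$ at each returned point from $\lceil4m_j/\tau_j^2\rceil$ fresh samples. If some estimate is at least $p+\tau_j/2$, accept one such point and put $l_{j+1}=l_j$. Otherwise put $l_{j+1}=l_j+\Delta_j/4$. The output is the last accepted point, or $x_1$ if there is none.

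We first show that a reference point exists in round $j$ whenever $g^*\le l_j+\Delta_j/4$. Let $\theta=\Delta_j/16$ and $x^\circ=(1-\theta)x^*+\theta\hat x$. Then $p\theta\omega=2\tau_j$, and Lemma 2.2 gives
$$
H_0(x^\circ,-2\tau_j)\ge H_0(x^\circ,-\theta\omega)\ge\Big(\frac{1-\theta}p+\frac\theta{p+\omega}\Big)^{-1}\ge p(1+\theta\omega)=p+2\tau_j.
$$
Moreover, $g_0(x^\circ)\le g^*+2\theta\le\gamma_j$. The margin condition in (4) follows from convexity.

By Hoeffding's inequality, all estimates in round $j$ have error less than $\tau_j/2$, except with probability at most $2m_je^{-2m_j}\le2^{-m_j}$. If a reference point exists, all runs fail with probability at most $2^{-m_j}$. Since $\sum_j2^{1-m_j}\le1/4$, the following holds in all rounds with probability at least $3/4$.

- An accepted point is feasible, and its objective value is at most $\gamma_j+\tau_j\le l_j+\Delta_{j+1}$.
- If no point is accepted, then $g^*>l_j+\Delta_j/4$.

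In particular, a point is accepted in round $0$. By induction, $l_{j+1}\le g^*$, and after round $j$ the last accepted point has objective value at most $l_{j+1}+\Delta_{j+1}$. The output is therefore an $\varepsilon$-solution.

For ray queries, use (E1) if $\tau_j\le s/(40\Gamma)$ and (E2) otherwise. The weight bound in round $j$ then satisfies
$$
W_j\le80\min\{\Gamma/s,1/\tau_j\}\le CB.
$$
Each iteration uses at most $M+4$ queries, so round $j$ uses at most $Cm_j^2W_j/\tau_j^2$ queries. Since $\tau_j\ge\frac{p\omega}{32}\varepsilon(4/3)^{J-1-j}$, the total is at most
$$
\frac{CB}{\varepsilon^2}\sum_{i\ge0}(i+4)^2\Big(\frac9{16}\Big)^i.
$$
This proves the first bound. For point queries, replace (E1) by (E3). The bisection multiplies the cost by at most $C\log(2+s/(\Gamma\varepsilon))$. For sample queries, use (E2) in every round, so that $W_j\le C/\varepsilon$. ∎

## 4 A lower bound for adaptive algorithms

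We start with a ball whose probability slightly exceeds $p$, and cut off many small random caps of total probability of order $\varepsilon$. The caps are divided into about $\varepsilon^{-2}$ groups. Each group can be shrunk by moving the decision in its own hidden direction, and an $\varepsilon$-solution has to shrink a fixed fraction of the groups.

The main point is to make the caps hard to detect, although a convex function can reveal an inequality far from the place where it is violated. We mask the inequalities by a radial function. They then remain visible only in a set of directions of measure $O(1/B)$.

Throughout this section, the hypotheses of Theorem 2.1(b) hold. Whenever necessary, $\varepsilon_0$ is decreased, depending only on $p$.

### 4.1 Spherical caps

For a unit vector $a$, let $Q(u)=\mathbb P(\langle a,v\rangle>u)$.

**Lemma 4.1.** *Let $\Lambda\ge1$, define $\kappa\in(0,1)$ by $(d-3)\kappa^2/(1-\kappa^2)=\Lambda$, and put $Q_0=Q(\kappa)$. Then, for $y\ge0$,*
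$$
(1-6\Lambda y)Q_0\le Q(\kappa(1+y))\le e^{-\Lambda y}Q_0,\qquad Q_0\le(1+\Lambda/d)^{-(d-1)/2}.
$$

*Proof.* The density of $\langle a,v\rangle$ is $f(u)=c_d(1-u^2)_+^{(d-3)/2}$. For $\kappa\le u<1$,
$$
\frac{1-(u+\kappa y)^2}{1-u^2}\le1-\frac{2\kappa^2y}{1-\kappa^2}.
$$
Hence $f(u+\kappa y)\le e^{-\Lambda y}f(u)$. Integration gives the upper bound on $Q(\kappa(1+y))$.

For $\kappa\le u\le\kappa+\kappa/(3\Lambda)$, we have $(1-u^2)/(1-\kappa^2)\ge1-1/(d-3)$. Bernoulli's inequality gives $f(u)\ge f(\kappa)/2$, so $Q_0\ge\kappa f(\kappa)/(6\Lambda)$. Since $f$ decreases on $[0,1]$,
$$
Q_0-Q(\kappa(1+y))\le\kappa yf(\kappa)\le6\Lambda yQ_0.
$$

Finally, substitute $1-u^2=(1-\kappa^2)(1-\tilde u^2)$ in $Q_0=\int_\kappa^1f(u)\,du$. As $u\ge\tilde u$, we have $du\le(1-\kappa^2)\,d\tilde u$. Hence $Q_0\le(1-\kappa^2)^{(d-1)/2}$, and $1-\kappa^2=(1+\Lambda/(d-3))^{-1}$. ∎

Rescaling $\zeta$ affects neither the problem class nor the oracles. We may thus assume that
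$$
F_R(1)=p+2\varepsilon\le(1+p)/2.
$$
By Lemma 2.1, $\log(F_R/(1-F_R))$ grows at rate at least $\Gamma$ as a function of $\log r$, as long as $F_R<1$. Consequently, there is $c_0=c_0(p)\in(0,1]$ such that
$$
\mathbb P(e^{-y}<R\le1)\ge c_0\Gamma y,\qquad\mathbb P(1<R\le e^y)\ge c_0\Gamma y\qquad(0\le y\le1/\Gamma).\tag{13}
$$

We now fix the parameters
$$
c_1=\frac{c_0}{80},\qquad K=\frac{3600}{c_1},\qquad\Lambda=\max\Big\{1,\Gamma,\frac s{K\varepsilon}\Big\},\qquad\bar s=K\varepsilon\Lambda,\qquad\mu_0=\frac{Q_0\Gamma}\Lambda,
$$
with $\kappa$ and $Q_0$ as in Lemma 4.1. For $K\varepsilon\le1$, Lemma 2.1 gives
$$
s\le\bar s\le10\Gamma,\qquad\varepsilon\Lambda/\Gamma\le10/B.\tag{14}
$$

Condition (3) is needed only to ensure that
$$
\mu_0\le Q_0\le\varepsilon^3.\tag{15}
$$
To verify this, note that $(1+\Lambda/d)^d$ increases with $d$ and that $(d-1)/(2d)\ge7/16$. If $s\ge\varepsilon^{1/8}$, then for small $\varepsilon$,
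$$
1/Q_0\ge(\Lambda/8)^{7/2}\ge(8K)^{-7/2}\varepsilon^{-49/16}\ge\varepsilon^{-3}.
$$
If $\Gamma\ge10\log(1/\varepsilon)$, then $\Lambda\ge\Gamma$ and $d\ge\Gamma$ give $1/Q_0\ge2^{7\Gamma/16}\ge\varepsilon^{-3}$.

Define the radial mask and, for a unit vector $a$, an affine function by
$$
b(z)=\max\big\{\bar s(\|z\|-1),\ 40\Gamma(\|z\|-1)\big\},\qquad\ell_a(z)=2\bar s\Big(\frac{\langle a,z\rangle}\kappa-1\Big).
$$
The set on which $\ell_a$ is visible, and the cap that it cuts off at level $u\ge0$, are
$$
V_a=\{z:\ell_a(z)>b(z)\},\qquad C_a(u)=\{z:\|z\|\le1,\ \ell_a(z)>u\}.
$$
Let $\mu(u)=\mathbb P(\zeta\in C_a(u))$. This number does not depend on $a$.

**Lemma 4.2.** *(Visibility and size of a cap)*

1. *A ray with direction $v$ can meet $V_a$ only if $\langle a,v\rangle>\kappa$. Moreover, $\mathbb P(\zeta\in V_a)\le14\mu_0$.*
2. *$\mu(u)\le\mu_0e^{-u/(2K\varepsilon)}$ for all $u\ge0$.*
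3. *$\mu(3\varepsilon)\ge c_1\mu_0$.*

*Proof.* 1. Clearly $0\notin V_a$. Let $rv\in V_a$. If $r\le1$, then $\langle a,v\rangle/\kappa>(1+r)/(2r)$. If $r>1$, then $40\Gamma\ge4\bar s$ gives $\langle a,v\rangle/\kappa>2-1/r$. In both cases,
$$
\langle a,v\rangle>\kappa\big(1+\tfrac12\min\{1,|\log r|\}\big).
$$
This proves the first claim. By Lemma 4.1 and the definition of $\Gamma$,
$$
\mathbb P(\zeta\in V_a)\le Q_0\Big(\Gamma\int_{\mathbb R}e^{-\Lambda|y|/2}dy+e^{-\Lambda/2}\Big)\le Q_0\frac{4\Gamma+1}\Lambda\le14\mu_0.
$$

2. We have
$$
\mu(u)=\mathbb E\Big[\mathbf 1_{\{R\le1\}}\,Q\Big(\kappa\,\frac{1+u/(2\bar s)}R\Big)\Big].\tag{16}
$$
For $R\le1$, the fraction is at least $1+u/(2\bar s)+|\log R|$. Lemma 4.1 bounds (16) by $Q_0e^{-\Lambda u/(2\bar s)}\,\Gamma/\Lambda$, as claimed.

3. Let $u=3\varepsilon$ and $e^{-1/(40\Lambda)}<R\le1$. Since $K\ge60$, the fraction in (16) is at most
$$
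\exp\Big(\frac3{2K\Lambda}+\frac1{40\Lambda}\Big)\le1+\frac1{12\Lambda}.
$$
By Lemma 4.1, the integrand is then at least $Q_0/2$. By (13), this event has probability at least $c_0\Gamma/(40\Lambda)$. ∎

### 4.2 The random instance

Set
$$
\delta=2K\varepsilon\log(5/c_1),\qquad m=\lfloor(6\delta)^{-2}\rfloor,\qquad N=\Big\lceil\frac{8\varepsilon}{c_1m\mu_0}\Big\rceil.
$$
For small $\varepsilon$, we have $c_2\varepsilon^{-2}\le m\le\varepsilon^{-2}/36$ with $c_2=c_2(p)>0$. By (15), $m\mu_0\le\varepsilon$, and therefore
$$
8\varepsilon\le c_1mN\mu_0\le9\varepsilon.\tag{17}
$$

Let $n'=n-1\ge3\varepsilon^{-2}\log(1/\varepsilon)$, and write $x=(x_0,y)\in\mathbb R\times\mathbb R^{n'}$. Draw the following vectors independently and uniformly:
$$
e_j\in\{\pm1/\sqrt{n'}\}^{n'},\qquad a_{ji}\in\mathbb S^{d-1}\qquad(j=1,\dots,m,\ \ i=1,\dots,N).
$$
We call $(e_j,a_{j1},\dots,a_{jN})$ the $j$-th *group*. The instance is
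$$
\begin{gathered}
\mathcal X=\{x:\|x\|\le1,\ x_0\ge0\},\qquad g_0(x)=\tfrac12x_0,\\
g(x,z)=\max\Big\{b(z),\ \max_{j,i}\big[\ell_{a_{ji}}(z)+\tfrac12\langle e_j,y\rangle-\varepsilon\big]\Big\}-\tfrac12x_0.
\end{gathered}\tag{18}
$$

**Lemma 4.3.** *Let $\omega_0=c_0/640$. With probability at least $19/20$, the instance (18) has optimal value $0$ and satisfies Assumption 2 for all $\omega\le\omega_0$.*

*Proof.* Part 1 of Assumption 2 always holds. Take $\hat x=(1,0)$, so that $g(\hat x,0)\le-\bar s\le-s$. If $z$ lies in none of the sets $V_{a_{ji}}$ and $\|z\|\le e^{1/(320\Gamma)}$, then $g(\hat x,z)=b(z)-\frac12\le-\frac14$. By (13), (17) and Lemma 4.2,
$$
\mathbb P\big(g(\hat x,\zeta)\le-\tfrac14\big)\ge p+\frac{c_0}{320}-\frac{126\,\varepsilon}{c_1}\ge p+\omega_0
$$
for small $\varepsilon$. This proves part 2.

The variable $n'\langle e_j,\sum_{i\ne j}e_i\rangle$ is a sum of $n'(m-1)$ independent signs. By Hoeffding's inequality, we have $|\langle e_j,\sum_{i\ne j}e_i\rangle|\le\frac12$ for all $j$, except with probability at most $2me^{-n'/(8m)}\le1/20$. On this event, $y^*=-(2m)^{-1/2}\sum_je_j$ satisfies
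$$
\|y^*\|\le1,\qquad\tfrac12\langle e_j,y^*\rangle\le-\frac1{4\sqrt{2m}}\le-\delta\quad\text{for all }j.
$$
Put $x^*=(0,y^*)$. Then $g(x^*,\cdot)\le0$ on the unit ball outside the caps $C_{a_{ji}}(\delta)$. Lemma 4.2 and (17) give
$$
\varphi(x^*)\ge p+2\varepsilon-\tfrac15c_1mN\mu_0\ge p.
$$
Since $g_0\ge0$ on $\mathcal X$, the point $x^*$ is optimal. Finally, $g(x^*,0)=-\bar s\le-s$. ∎

**Lemma 4.4.** *With probability at least $19/20$, every $x\in\mathcal X$ with $g_0(x)\le\varepsilon$ and $\varphi(x)\ge p-\varepsilon$ satisfies $\langle e_j,y\rangle<-2\varepsilon$ for more than $m/4$ indices $j$.*

*Proof.* Write $\mu=\mu(3\varepsilon)$. Let $\Omega$ be the sum, over all unordered pairs of distinct caps $C_{a_{ji}}(3\varepsilon)$, of the probability that $\zeta$ lies in both. A fixed point belongs to a random cap with probability at most $Q_0$. Hence $\mathbb E\Omega\le\frac12(mN)^2Q_0\mu$. By (14) and (17),
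$$
mNQ_0\le\frac{9\varepsilon\Lambda}{c_1\Gamma}=\frac{9\bar s}{c_1K\Gamma}\le\frac1{40}.\tag{19}
$$
Markov's inequality gives $\Omega\le mN\mu/4$ with probability at least $19/20$. Assume this event.

Suppose that $g_0(x)\le\varepsilon$ and that $\langle e_j,y\rangle\ge-2\varepsilon$ for at least $3m/4$ indices $j$. For these indices, $g(x,\cdot)>0$ on all caps $C_{a_{ji}}(3\varepsilon)$. By Bonferroni's inequality, Lemma 4.2 and (17), their union has probability at least
$$
\tfrac34mN\mu-\Omega\ge\tfrac12mN\mu\ge4\varepsilon.
$$
This union lies in the unit ball. In addition, $g(x,z)>0$ whenever $\|z\|>1+\varepsilon/(40\Gamma)$. Thus
$$
\varphi(x)\le F_R\Big(1+\frac\varepsilon{40\Gamma}\Big)-4\varepsilon\le p+2\varepsilon+\frac\varepsilon{40}-4\varepsilon<p-\varepsilon.\qquad∎
$$

### 4.3 Proof of Theorem 2.1(b)

Consider an algorithm with at most $T$ ray queries or at most $T$ sample queries. We may assume that, whatever answers it receives, it makes exactly $T$ queries and returns a point of $\mathcal X$.

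Let $g^{(j)}$ be the function in (18) with group $j$ deleted. Run the algorithm on $g^{(j)}$, with the same internal randomness and the same samples as on $g$. Let $y^1,\dots,y^T$ be the $y$-components of the queries in this run, and let $y^{T+1}$ be that of the output. The entire run is independent of group $j$.

Call group $j$ *exposed* if one of the following occurs in this run:

- $|\langle e_j,y^k\rangle|\ge2\varepsilon$ for some $k\le T+1$;
- a queried ray or sample meets $V_{a_{ji}}$ for some $i$.

Suppose that group $j$ is not exposed. At every queried point $(x,z)$, including all points of a queried ray, we then have
$$
\ell_{a_{ji}}(z)+\tfrac12\langle e_j,y\rangle-\varepsilon<b(z)\qquad(i=1,\dots,N).
$$
Hence $g$ and $g^{(j)}$ agree in a neighborhood of that point. Their values and subdifferentials there coincide, so by induction the runs on $g$ and $g^{(j)}$ are identical. In particular, the output on $g$ satisfies $\langle e_j,y\rangle>-2\varepsilon$.

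For fixed $\|y\|\le1$, Hoeffding's inequality gives $\mathbb P(|\langle e_j,y\rangle|\ge2\varepsilon)\le2e^{-2n'\varepsilon^2}\le2\varepsilon^6$. Independence and Lemma 4.2 therefore yield
$$
\mathbb P(j\text{ is exposed})\le2(T+1)\varepsilon^6+\begin{cases}TNQ_0&\text{for ray queries},\\14\,TN\mu_0&\text{for sample queries}.\end{cases}
$$
In the second case, we used that all queried samples belong to $\{\zeta_1,\dots,\zeta_T\}$. By (14), (17) and (19),
$$
NQ_0\le\frac{90}{c_1c_2}\cdot\frac{\varepsilon^2}B,\qquad N\mu_0\le\frac9{c_1c_2}\,\varepsilon^3.
$$

Suppose now that $T\le cB\varepsilon^{-2}$ in the first case, or $T\le c\varepsilon^{-3}$ in the second. Recall that $B\le1/\varepsilon$. For sufficiently small $c=c(p)$ and $\varepsilon_0$, each group is exposed with probability at most $1/40$. By Markov's inequality, more than $m/4$ groups are exposed with probability at most $1/10$.

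By Lemma 4.4, the output satisfies both $g_0(x)\le\varepsilon$ and $\varphi(x)\ge p-\varepsilon$ with probability at most $\frac1{10}+\frac1{20}$. By Lemma 4.3, an algorithm that solves the class achieves this with probability at least $\frac23\cdot\frac{19}{20}$. This contradiction proves the theorem. ∎

**Remark 4.1.** The proof allows the output to violate the probability level by $\varepsilon$. It therefore also covers penalty methods such as those of [4, 5], for any integration weights, step sizes and penalty parameters. For $s=1$, the instances satisfy $g(x,0)\le-1$ on all of $\mathcal X$. The difficulty is thus not caused by the tangent rays studied in [4].

## 5 Applications to model problems and capacity maximization

If $\mathcal X$ is compact and the data are Lipschitz in $x$, the normalization in Assumption 2 can be achieved by rescaling. In this section, $\varepsilon$, $s$ and $\omega$ refer to the rescaled problem.

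The ball and box constraints of [4, Section 3] can be written with $g(x,z)=\|z-x\|-R_0$ and $g(x,z)=\|z-x\|_\infty-R_0$. Both functions are jointly convex and Lipschitz. Theorem 2.1(a) therefore applies on every compact convex $\mathcal X$ that contains a Slater point. The edges and corners of the box need no separate treatment, because Lemma 3.1 holds for any selection of subgradients.

**Remark 5.1.** In some experiments of [4], the mean lies outside the ball or box, so that $s=0$. The order $\varepsilon^{-2}$ can still be obtained by starting the rays at a known point $z=z(x)$ with $g(x,z)\le-s'$, $s'\in(0,1]$, such as the center of the ball or box.

Indeed, let $\zeta$ be standard Gaussian. Given the direction $v$ of $\zeta-z$, the variable $u=\log\|\zeta-z\|$ has log-density $du-\frac12e^{2u}-\langle z,v\rangle e^u$, up to an additive constant. Its mode satisfies $e^u\le G:=\sqrt d+\|z\|$. To the left of the mode, the second derivative of the log-density is at least $-3G^2$. Integration shows that the density is at most $G\sqrt{6/\pi}\le2G$.

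Now draw $v$ from its actual distribution, use the conditional radial distribution in (E1) or (E3), and drop the conditions on $g(\cdot,0)$. The proofs in Section 3 are unchanged, with $s'$ in place of $s$ and $2(\sqrt d+\sup_x\|z(x)\|)$ in place of $\Gamma$.

We turn to the capacity maximization problem of [11], in the form used in [4, Section 5]. The network is a tree with root $0$. Let $\mathcal P(k)$ be the set of edges on the path from the root to node $k$. For a vector $y$ of nodal loads, let $y(e)$ be the total load downstream of edge $e$. The decision $x$ is a vector of additional capacities, the objective is linear, and the demand is $\bar z+\Sigma^{1/2}\zeta$ with a standard Gaussian $\zeta$. For a demand $y$ and coefficients $\Phi_e>0$, the inequalities are
$$
(p_k^{\min})^2-(p_l^{\max})^2+\sum_{e\in\mathcal P(k)\setminus\mathcal P(l)}\Phi_e\,(y+x)(e)^2-\sum_{e\in\mathcal P(l)\setminus\mathcal P(k)}\Phi_e\,y(e)^2\le0\tag{20}
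$$
for all nodes $k,l$.

Suppose that all nodes have the same pressure bounds $p^{\min}<p^{\max}$, which is the first test case in [4]. The left-hand side of (20) is then largest for $l=0$. Hence the system is equivalent to
$$
g(x,\zeta):=\max_k\Big(\sum_{e\in\mathcal P(k)}\Phi_e\,\big(\bar z+\Sigma^{1/2}\zeta+x\big)(e)^2\Big)^{1/2}-\sqrt{(p^{\max})^2-(p^{\min})^2}\le0.\tag{21}
$$
Up to a constant, this function is a seminorm of an affine expression. It is therefore jointly convex and globally Lipschitz, and Theorem 2.1(a) gives the following result.

**Corollary 5.1.** *Consider the capacity maximization problem with equal pressure bounds on a compact convex set $\mathcal X$. Suppose that the rescaled constraint (21) satisfies parts 2 and 3 of Assumption 2. Then the method of Section 3 returns a feasible, globally $\varepsilon$-optimal capacity vector with probability at least $2/3$, using at most*
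$$
C(p,\omega)\,\varepsilon^{-2}\min\{\sqrt d/s,\ 1/\varepsilon\}
$$
*ray queries.*

Computing the radius in (E1) amounts to solving one quadratic equation per node. The corollary concerns Algorithm 1; it makes no statement about the convergence of CSG itself. It also does not cover general pressure bounds, for which (20) need not be convex.

## 6 Conclusion and outlook

For jointly convex chance constraints with many decision variables, Theorem 2.1 determines the worst-case number of ray evaluations up to a constant factor, under the hypotheses of part (b). It determines the number of ordinary first-order evaluations up to a logarithmic factor. In that range, SRD lowers the order from $\varepsilon^{-3}$ to $\Gamma s^{-1}\varepsilon^{-2}$ as long as $\Gamma\le s/\varepsilon$, and no algorithm improves on the better of these two orders. The decisive property of the distribution is its radial concentration. For a Student distribution with fixed $\nu\ge3$ and a fixed positive margin, $O(\varepsilon^{-2})$ rays suffice in every stochastic dimension.

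Three gaps remain. We do not know whether the logarithm in the bound for point queries is necessary. We have not determined the complexity for $d<8$, or when the margin and the radial concentration are both so small that (3) fails. Finally, the lower bound uses many decision variables and many inequalities, and its constants are far from practical. It leaves room for sample reuse to accelerate small or smooth problems, as observed in [4] and proved under stronger regularity in [8].
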